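# A Sharp Frequency Principle for Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Kim, Seo and Shin (2023) bound the high-frequency part of the adversarial loss gradient by $C\max\{N,d^d\}\eta^{-2s}$ after Gaussian smoothing. Here $N$ is the sample size, $d$ the input dimension, $\eta$ the frequency threshold and $s$ the regularity of the activation. We determine the optimal form of this bound for FGSM, PGD and exact attacks. For arbitrary datasets, the best power of $\max\{N,d^d\}$ is $(2s+\max\{0,(d-3)/2\})/d$. For sampled data we remove both the smoothing and this factor. The rate is then $(N\eta)^{-1/2}+\eta^{-r-1/2}$, where $r$ is the regularity of the data density, and it is optimal for $r\ge1/2$. We also prove that the exact Euclidean attack on any continuous loss has half a derivative in mean square, up to a logarithm, with a constant independent of the loss.

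## 1 Introduction

A small, deliberately chosen perturbation can change the prediction of a neural network. Adversarial training counters this by fitting perturbed inputs, usually produced by the fast gradient sign method (FGSM; Goodfellow et al., 2015) or projected gradient descent (PGD; Madry et al., 2018).

Kim et al. (2023) observed that such training fits high frequencies slowly. They explained this through the frequency principle (F-principle), the tendency of networks to learn low frequencies first. For an activation in $W^{s,\infty}$ and a target in $W^{2s,\infty}$, their Theorem 3.2 states
$$\|\nabla_\theta L-\nabla_\theta L_{\le\eta}\|\approx\|\nabla_\theta L_{\ge\eta}\|\le C D\,\eta^{-2s},\qquad D=\max\{N,d^d\}.\tag{1.1}$$
The sign $\approx$ stands for Gaussian smoothing at scale $\varepsilon=D^{-1/d}$. We read $C$ as independent of the dataset.

This leaves three difficulties. The factor $D$ is enormous, and the smoothing error is not estimated. Moreover, the proof differentiates the attacked gradient $2s$ times in the input, although FGSM, PGD and exact attacks are generally discontinuous.

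We estimate the same quantity without differentiating the attack. Our contributions are as follows.

- We find the optimal power of $D$ in (1.1) for the usual networks and attacks. For $d\ge3$ it is below $1$ when $4s<d+3$. When $4s>d+3$, (1.1) is false.
- For sampled data we bound the left side of (1.1) itself, with no smoothing, at the optimal rate in $N$ and $\eta$. A further bound holds along entire training trajectories.
- We prove a regularity theorem for the exact Euclidean attack that needs only continuity of the loss. It yields an F-principle whose constant depends on the network only through derivative bounds.

## 2 Background on Adversarial Training

Let $\mathcal T_\theta$ be a network with parameters $\theta\in\mathbb R^M$ and a continuous activation $\sigma$. Let $g$ be the target and $X_1,\dots,X_N\in[0,1]^d$ the data. The loss $\ell$ is $C^1$ in its first argument, as are squared error and cross-entropy written in logits. Derivatives are computed by backpropagation, with a fixed value of $\sigma'$ at each kink.

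An attack is a map $x\mapsto\delta_\theta(x)$ into a compact threat set $\Delta$. Balls have radius $\gamma\in(0,1]$.

- The *exact attack* maximizes $\ell(\mathcal T_\theta(x+\delta),g(x))$ over $\delta\in\Delta$. Ties go to the lexicographically largest maximizer.
- *PGD* on the $\ell_\infty$ ball starts at $0$ and performs $m$ steps $\delta\leftarrow\Pi_\Delta(\delta+\alpha\operatorname{sign}\nabla_\delta\ell)$, where $\Pi_\Delta$ is the projection.
- *FGSM* is the case $m=1$, $\alpha=\gamma$.

As in practice and in Kim et al. (2023), the perturbation is held fixed when differentiating in $\theta$:
$$\nabla_\theta L=\frac1N\sum_{j}f_\theta(X_j),\qquad f_\theta(x)=\nabla_\theta\ell(\mathcal T_\theta(z),g(x))\big|_{z=x+\delta_\theta(x)}.$$

## 3 F-principle under Discontinuous Attacks

We first bound the spectrum of $f_\theta$ and then the high-frequency part of $\nabla_\theta L$. All proofs are in the Supplementary Materials.

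### 3.1 The loss gradient in the frequency domain

Let $Q=[-\frac1{2d},1+\frac1{2d}]^d$, so that $|Q|<3$. Following Luo et al. (2019), we localize with a cutoff $w(x)=\prod_iw_0(x_i)$ supported in $Q$. Here $w_0$ is smooth, unimodal, takes values in $[0,1]$, and equals $1$ on $[0,1]$. Our upper bounds also hold, with the same proofs, for $w=\mathbf 1_{[0,1]^d}$.

Put $F=wf_\theta$. We always assume that $f_\theta$ is measurable and bounded on $Q$, and write
$$G_p=\sup_Q|f_{\theta,p}|,\qquad G^2=\sum_{p=1}^MG_p^2,\qquad \mathcal E(\eta)=\int_{\|\xi\|\ge\eta}\|\widehat F(\xi)\|^2d\xi .$$
For $\eta,\varepsilon>0$ define
$$S_\eta F(x)=\int_{\|\xi\|<\eta}e^{2\pi ix\cdot\xi}\widehat F(\xi)\,d\xi,\qquad H_{\eta,\varepsilon}F(x)=\int_{\|\xi\|\ge\eta}e^{2\pi ix\cdot\xi}e^{-\pi\varepsilon^2\|\xi\|^2}\widehat F(\xi)\,d\xi,$$
and set $H_{\eta,0}F=F-S_\eta F$. The high-frequency gradient is
$$\nabla_\theta L_{\ge\eta}=\frac1N\sum_jH_{\eta,\varepsilon}F(X_j).$$
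For $\varepsilon=D^{-1/d}$ this is the middle term of (1.1). For $\varepsilon=0$ it equals $\nabla_\theta L-\nabla_\theta L_{\le\eta}$ exactly.

Call the setting *tame* if $\sigma$, $\ell$, $g|_Q$ and $(\theta,x)\mapsto\delta_\theta(x)$ are definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. This covers ReLU, ELU, tanh and sigmoid networks of any depth, both losses above, and targets that are polynomial on finitely many semialgebraic regions. It covers FGSM, PGD and exact attacks on $\ell_p$ balls.

In a tame setting there is an integer $K$, independent of $\theta$, such that on every segment in $Q$ each component of $f_\theta$ has at most $K$ monotone pieces. For FGSM and PGD on ReLU classifiers, $K$ is polynomial in the dimension and width at fixed depth and number of steps (Section A.1).

**Theorem 3.1.** *We always have $\mathcal E(\eta)\le3G^2$. In each of the following cases, $\mathcal E(\eta)\le R/\eta$ for all $\eta>0$, with $C$ an absolute constant.*

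*(a) The setting is tame. Then $R=36\,dKG^2$, for every $\theta$.*

*(b) The attack is exact, with any compact $\Delta$ and any choice of maximizer. Let $\Theta\subset\mathbb R^M$ be a unit cube. Suppose that on some convex open neighborhood of $Q\times\Theta$, for every $\delta\in\Delta$, the gradient of $(x,\theta)\mapsto\ell(\mathcal T_\theta(x+\delta),g(x))$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz. Then $R=R(\theta)$ is finite for almost every $\theta\in\Theta$, and*
$$\int_\Theta R(\theta)\,d\theta\le C\Lambda^2\big(d+\sqrt{dM}\big).$$

*(c) The attack is exact on a Euclidean ball. Suppose that $g$ takes $k$ values and has at most $K_0$ constant pieces on every segment in $Q$. Suppose that for each label $y$, the map $z\mapsto\nabla_\theta\ell(\mathcal T_\theta(z),y)$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz on $Q+\Delta$. Then, for this $\theta$,*
$$R=C\Lambda^2\big(dK_0+kd^{3/2}\big)\log(e+\eta).$$

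Cases (b) and (c) need no tameness. Case (b) applies whenever $\sigma,g\in W^{2,\infty}_{\rm loc}$ and $\ell\in C^2$. It therefore covers the exact $\ell_\infty$ attack under the hypotheses of (1.1) for every $s\ge2$.

### 3.2 Quantifying the high-frequency rate of change

Put $\kappa=\max\{0,(d-3)/2\}$. For $r\ge0$, let $\mathcal P_r(B)$ consist of the probability densities $\rho$ on $[0,1]^d$, extended by zero, such that
$$\rho\le B,\qquad\int_{\|\xi\|\ge\eta}|\widehat\rho|^2\le B\eta^{-2r}\quad\text{for all }\eta>0.$$
Every density bounded by $B$ lies in $\mathcal P_0(B)$.

**Theorem 3.2.** *Let $\eta>0$.*

*(i) For every attack, every dataset and every $\varepsilon>0$,*
$$\|\nabla_\theta L_{\ge\eta}\|\le\varepsilon^{-d/2}e^{-\pi\varepsilon^2\eta^2/2}\sqrt{\mathcal E(\eta)}.$$

*(ii) In a tame setting, for every dataset, every $0<\varepsilon\le1$ and every real $s>0$,*
$$\|\nabla_\theta L_{\ge\eta}\|\le C_{d,s}KG\,\varepsilon^{-2s-\kappa}\eta^{-2s}.$$

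*(iii) Fix $\theta$ with $\mathcal E(\eta)\le R/\eta$, and draw the data independently from $\rho\in\mathcal P_r(B)$. For every $\varepsilon\ge0$,*
$$\mathbb E\|\nabla_\theta L_{\ge\eta}\|^2\le BR\,e^{-2\pi\varepsilon^2\eta^2}\Big(\frac1{N\eta}+\frac1{\eta^{2r+1}}\Big).$$

*(iv) In a tame setting, let $\Theta$ be a Borel set of parameters on which $G$ is bounded. For data as in (iii), $\varepsilon=0$ and $\eta\ge2$,*
$$\mathbb E\sup_{\theta\in\Theta}\|\nabla_\theta L-\nabla_\theta L_{\le\eta}\|\le C\Big(\eta^{-r-1/2}+\sqrt{\frac{\log\eta}{N\eta}}+\frac{\eta^\kappa\log\eta}N\Big),$$
*where $C$ does not depend on $N$ or $\eta$.*

Part (iii) applies to each training step on a fresh mini-batch. The other parts also allow $\theta$ to depend on the data.

To compare with (1.1), set $\varepsilon=D^{-1/d}$ and use $e^{-\pi\varepsilon^2\eta^2/2}\le C_a(\varepsilon\eta)^{-a}$ for $a>0$. For every $s\ge1$ we obtain the following coefficients of $\eta^{-2s}$. In our bounds, $s$ is not limited by the smoothness of $\sigma$.

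| Setting | Coefficient of $\eta^{-2s}$ |
|---|---|
| Kim et al. (2023) | $C\,D$ |
| Any attack, any dataset | $C_sG\,D^{1/2+2s/d}$ |
| Tame, any dataset (optimal power) | $C_{d,s}KG\,D^{(2s+\kappa)/d}$ |
| Theorem 3.1(a) or (b), sampled data, root mean square | $C_s\sqrt{BR}\,D^{(2s-1/2)/d}$ |

The second row lowers the power of $D$ whenever $d>4s$, with no regularity assumption. For $s=1$ and $N\le d^d$, the last row replaces the factor $d^d$ by $d^{3/2}$.

## 4 Regularity of the Exact Euclidean Attack

Theorem 3.1(c) rests on the following property of maximization over a moving ball.

**Theorem 4.1.** *Let $u:\mathbb R^d\to\mathbb R$ be any continuous function. Let $\delta(x)$ be the lexicographically largest maximizer of $u(x+\delta)$ over $\|\delta\|\le\gamma$. For every axis-parallel cube $Q'$ of side at least $\gamma$ and every $h\ne0$,*
$$\frac1{|Q'|}\int_{Q'}\|\delta(x+h)-\delta(x)\|^2dx\le Cd\,\gamma\|h\|\log\Big(e+\frac\gamma{\|h\|}\Big),$$
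*where $C$ is an absolute constant.*

The bound holds however many local maxima $u$ has. The power of $\|h\|$ is optimal, since a single jump of $\delta$ contributes order $\|h\|$.

No such statement holds for the $\ell_\infty$ ball. Take $u(z)=z_1+n^{-2}z_2\sin(nz_1)$. On a bounded set and for large $n$, the exact attack has $\delta_1=\gamma$ and, almost everywhere, $\delta_2=\gamma\operatorname{sign}\sin(n(x_1+\gamma))$. A shift by $\pi/n$ in $x_1$ reverses $\delta_2$.

## 5 Optimality of the Rates

**Theorem 5.1.** *Let $\sigma$ be definable, and smooth with $\sigma'\ne0$ on some interval. Fix $d$, $\gamma$, the squared loss, and one of FGSM, PGD, or the exact $\ell_\infty$ or $\ell_2$ attack. There is a one-neuron network with the following properties.*

*(i) For a suitable constant target and every $r\ge1/2$, there are $B,c>0$ such that, whenever $N\ge1$, $\eta\ge1$ and $0\le\varepsilon\le c/\eta$,*
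$$\sup_{\rho\in\mathcal P_r(B)}\mathbb E\|\nabla_\theta L_{\ge\eta}\|^2\ge c\Big(\frac1{N\eta}+\frac1{\eta^{2r+1}}\Big).$$

*(ii) For a suitable target, smooth and definable on $Q$, and every $s>0$, there is $c>0$ with the following property. For all small $\varepsilon>0$ and all $N$, some dataset and some $\eta$ satisfy*
$$\|\nabla_\theta L_{\ge\eta}\|\ge c\,\varepsilon^{-2s-\kappa}\eta^{-2s}.$$

These match parts (iii) and (ii) of Theorem 3.2. Taking $\sigma=\tanh$, $\varepsilon=D^{-1/d}$ and $N\to\infty$ shows that (1.1) fails whenever $2s+\kappa>d$.

Without the attack, $F$ is smooth in these examples and its spectrum decays faster than every power. The slow rates are thus caused by the attack, and a smoother activation does not remove them.

## 6 Related Work

### 6.1 Adversarial Training

The closest work is Kim et al. (2023), from which we take the frequency decomposition. Liu et al. (2020) relate jumps of the optimal attack to non-smoothness of the loss in the parameters. Haldar and Song (2023) describe ideal attacks as piecewise Hölder maps when the critical points of the loss are finite in number, non-degenerate and separated. Theorem 4.1 needs none of these conditions. Bungert et al. (2021) use dilations and one-sided ball conditions to study robust classifiers.

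### 6.2 F-Principle in Standard Training

The principle goes back to Xu et al. (2019) and Rahaman et al. (2019). Luo et al. (2019) prove a rate $\eta^{-(2s-1)}$ for deep networks under the population squared loss, decomposing the residual rather than the loss. Lu et al. (2026) treat manifolds and quantum models. These results rely on Sobolev regularity in the input and do not cover discontinuous attacks.

### 6.3 Analytic Tools

Basu et al. (2021) use o-minimal bounds on monotone pieces to estimate oscillatory integrals. The exponent $(d-3)/2$ comes from the Pinsky phenomenon for spherical Fourier inversion (Pinsky, 1993). The proof of Theorem 3.1(b) combines Danskin's envelope argument with the classical semiconvexity of maxima.

The function $\chi$ in the proof of Theorem 4.1 is adapted from the kinetic formulation of the eikonal equation (Jabin and Perthame, 2001), from which Ghiraldin and Lamy (2018) derive Besov regularity. Our attack is not assumed to satisfy an equation. We use an ordering of the maximizers and a cancellation in the style of the mass transport principle.

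## 7 Conclusion

We have found the optimal power of $\max\{N,d^d\}$ in the adversarial F-principle, and the optimal unsmoothed rate for sampled data when $r\ge1/2$. We do not know whether the logarithm in Theorem 4.1 is needed, and we do not claim that Theorem 3.2(iv) is sharp. Optimality refers to the exponents: the constants $K$ and $B$ can be large for deep networks and concentrated data.

## A Supplementary Materials

### A.1 Preliminaries

**Increments and Fourier tails.** We use $\widehat F(\xi)=\int e^{-2\pi ix\cdot\xi}F(x)\,dx$. For a standard Gaussian vector $Z$, Plancherel's theorem gives
$$\mathbb E\|F(\cdot+Z/\eta)-F\|_{L^2}^2=2\int\big(1-e^{-2\pi^2\|\xi\|^2/\eta^2}\big)\|\widehat F\|^2\ge\mathcal E(\eta).\tag{A.1}$$
Suppose a scalar function $\phi$ vanishes outside $Q$ and has variation at most $V$ on every axis-parallel line. Shifting one coordinate at a time gives
$$\|\phi(\cdot+h)-\phi\|_{L^1}\le3V\|h\|_1.\tag{A.2}$$
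This applies to $w$ with $V=2$. With $f=f_\theta$ and $Q_h=Q\cap(Q-h)$, it follows that
$$\|F(\cdot+h)-F\|_{L^2}^2\le2\int_{Q_h}\|f(x+h)-f(x)\|^2dx+12\|h\|_1\sup_Q\|f\|^2.\tag{A.3}$$

**Random directions.** Let $\omega$ be uniform on the unit sphere, and put $c_d=\mathbb E|\omega_1|$. Then
$$c_d\ge\sqrt{2/(\pi d)},\qquad\mathbb P(|\omega_1|\le a)\le a\sqrt d.\tag{A.4}$$
The first bound follows from $\mathbb E|Z_1|=c_d\,\mathbb E\|Z\|$. The second is direct for $d\le2$. For $d\ge3$, the density of $\omega_1$ is at most $\sqrt{d/(2\pi)}$.

**Spherical partial integrals.** The kernel of $S_1$ is $\|v\|^{-d/2}J_{d/2}(2\pi\|v\|)$. Let $W(t)$ be its integral over $\|v\|\le t$. In polar coordinates,
$$S_\lambda F(x)=\mathbb E_\omega\int_0^\infty F(x+t\omega)\,\lambda W'(\lambda t)\,dt.\tag{A.5}$$
The standard Bessel expansion gives constants $a_1>0$, $a_2$ and $\vartheta$ such that, for $t\ge1$,
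$$W'(t)=t^{(d-3)/2}\big[a_1\cos(2\pi t-\vartheta)+a_2t^{-1}\sin(2\pi t-\vartheta)+O(t^{-2})\big].$$
Integrating the first two terms by parts yields $|W(t)|\le C_d(1+t)^\kappa$ in every dimension. For $d\ge4$ it also yields
$$W(t)=\frac{a_1}{2\pi}t^\kappa\sin(2\pi t-\vartheta)+o(t^\kappa)\qquad(t\to\infty).\tag{A.6}$$

**Tame functions.** The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal (van den Dries et al., 1994). Definability is preserved by composition, differentiation, signs and lexicographic maximization. Hence $(\theta,x)\mapsto f_\theta(x)$ is definable in a tame setting.

For a definable family of functions of one variable, there is $K$ such that the domain of each member splits into at most $K$ intervals on which that member is monotone. Single points count as intervals. This is the monotonicity theorem combined with uniform finiteness (van den Dries, 1998, Chapter 3). Applied to $t\mapsto f_{\theta,p}(x+tv)$, it gives the constant $K$ of Section 3.1.

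Extended by zero outside $Q$, the function $f_{\theta,p}$ has variation at most $4KG_p$ on every line. So $F_p$ has variation at most $6KG_p$ on axis-parallel lines, and at most $(4K+2d)G_p$ on all lines.

**An explicit value of $K$.** Consider $m$-step PGD on a ReLU network with $b$ hidden layers of width at most $n$. Use cross-entropy with $k$ classes, and labels with at most $K_0$ constant pieces per segment. Along a segment, the signs of all preactivations are constant on each of at most $P=(2n+1)^b$ intervals.

By Rolle's theorem, a nonzero sum $\sum_ip_i(t)e^{a_it}$ with polynomial coefficients has fewer than $\sum_i(1+\deg p_i)$ real zeros. Take an interval on which the label, the perturbation and the activation pattern are fixed. There, each input derivative of the loss has the sign of a sum of $k$ exponentials. Each PGD step therefore multiplies the number of intervals by at most $2dkP$.

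After the last step, fixing the activation pattern costs another factor $P$. The derivative of $f_{\theta,p}$ then has a numerator with at most $k^2$ exponentials and affine coefficients. Hence we may take
$$K=2k^2K_0P(2dkP)^m.$$

### A.2 Proof of Theorem 3.1

Plancherel's theorem gives $\mathcal E(\eta)\le\|F\|_{L^2}^2\le3G^2$.

**Case (a).** By (A.2),
$$\|F(\cdot+h)-F\|_{L^2}^2\le\sum_p2G_p\cdot18KG_p\|h\|_1=36KG^2\|h\|_1.$$
Now apply (A.1) and $\mathbb E\|Z\|_1\le d$.

**Case (b).** Let $u(x,\theta)=\max_{\delta\in\Delta}\ell(\mathcal T_\theta(x+\delta),g(x))$. Then $u$ is $\Lambda$-Lipschitz, and $u+\frac\Lambda2\|(x,\theta)\|^2$ is convex, being a maximum of convex functions. At a point where $u$ is differentiable, the function attached to any maximizer touches $u$ from below. Hence $f_\theta(x)=\nabla_\theta u(x,\theta)$ almost everywhere.

Let $u_n$ be mollifications of $u$. Then $\|\nabla u_n\|\le\Lambda$, $\nabla^2u_n+\Lambda I\succeq0$, and $\nabla u_n\to\nabla u$ almost everywhere. The $2\times2$ minors give
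$$\|\nabla_x\nabla_\theta u_n\|_{\rm F}^2\le\sum_i(\partial_{x_i}^2u_n+\Lambda)\cdot\sum_p(\partial_{\theta_p}^2u_n+\Lambda).$$
Each pure second derivative has average at most $2\Lambda$ on $Q\times\Theta$, since all sides have length at least $1$. Define
$$V(\theta)=\liminf_n\int_Q\|\nabla_x\nabla_\theta u_n\|_{\rm F}\,dx.$$
The Cauchy–Schwarz inequality and Fatou's lemma give $\int_\Theta V\le9\Lambda\sqrt{dM}$.

Since $Q$ is convex,
$$\int_{Q_h}\|\nabla_\theta u_n(x+h,\theta)-\nabla_\theta u_n(x,\theta)\|\,dx\le\int_Q\|(h\cdot\nabla_x)\nabla_\theta u_n\|\,dx.$$
Put $h=Z/\eta$ and use $\mathbb E\|AZ\|\le\|A\|_{\rm F}$. For almost every $\theta$, Fatou's lemma gives, for all $\eta$,
$$\mathbb E\int_{Q_h}\|f(x+h)-f(x)\|\,dx\le V(\theta)/\eta.$$
Since $\|f\|\le\Lambda$, (A.1) and (A.3) prove the claim with $R=4\Lambda V(\theta)+12d\Lambda^2$.

**Case (c).** For $\eta\le1$, use $\mathcal E(\eta)\le3\Lambda^2$. Let $\eta\ge1$, and let $\delta^y$ be the exact attack for the fixed label $y$. Shifting one coordinate at a time shows that $g(x+h)\ne g(x)$ on a subset of $Q_h$ of measure at most $3K_0\|h\|_1$. Hence
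$$\int_{Q_h}\|f(x+h)-f(x)\|^2\le12\Lambda^2K_0\|h\|_1+2\Lambda^2\sum_y\int_Q\big(\|h\|^2+\|\delta^y(x+h)-\delta^y(x)\|^2\big).$$
Apply Theorem 4.1, which is proved independently in Section A.4, and put $h=Z/\eta$. The function $a\mapsto a\log(e+\gamma/a)$ is increasing and concave. By Jensen's inequality, the expectation of the right side is at most
$$C\Lambda^2\big(dK_0\eta^{-1}+kd\,\eta^{-2}+kd^{3/2}\eta^{-1}\log(e+\eta)\big).$$
Now apply (A.1) and (A.3). ∎

### A.3 Proof of Theorem 3.2

**Part (i).** Apply the Cauchy–Schwarz inequality to $H_{\eta,\varepsilon}F(X_j)$, using
$$\int_{\|\xi\|\ge\eta}e^{-2\pi\varepsilon^2\|\xi\|^2}d\xi\le e^{-\pi\varepsilon^2\eta^2}\varepsilon^{-d}.$$

**Part (ii).** For $x\in Q$, the function $t\mapsto F_p(x+t\omega)$ vanishes for $t>2\sqrt d$ and has variation at most $(4K+2d)G_p$. Integrating by parts in (A.5) gives
$$\|S_\lambda F(x)\|\le C_dKG(1+\lambda)^\kappa.\tag{A.7}$$
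Let $d\nu=2\pi\varepsilon^2\lambda e^{-\pi\varepsilon^2\lambda^2}d\lambda$. Since $\nu([t,\infty))=e^{-\pi\varepsilon^2t^2}$, Fubini's theorem gives
$$H_{\eta,\varepsilon}F=\int_\eta^\infty(S_\lambda F-S_\eta F)\,d\nu(\lambda).$$
Therefore
$$\eta^{2s}\|H_{\eta,\varepsilon}F(x)\|\le2C_dKG\int_0^\infty\lambda^{2s}(1+\lambda)^\kappa d\nu\le C_{d,s}KG\,\varepsilon^{-2s-\kappa}.$$
Average this over $x=X_j$.

**Part (iii).** Put $Y=H_{\eta,\varepsilon}F(X_1)$. By independence,
$$\mathbb E\|\nabla_\theta L_{\ge\eta}\|^2=\big(1-\tfrac1N\big)\|\mathbb EY\|^2+\tfrac1N\mathbb E\|Y\|^2.\tag{A.8}$$
Since $\rho\le B$, Plancherel's theorem gives $\mathbb E\|Y\|^2\le Be^{-2\pi\varepsilon^2\eta^2}\mathcal E(\eta)$. It also gives
$$\|\mathbb EY\|^2=\Big\|\int_{\|\xi\|\ge\eta}e^{-\pi\varepsilon^2\|\xi\|^2}\widehat F\,\overline{\widehat\rho}\Big\|^2\le Be^{-2\pi\varepsilon^2\eta^2}\eta^{-2r}\mathcal E(\eta).\tag{A.9}$$
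Substitute these bounds into (A.8).

**Part (iv).** We use Proposition 2.1 of Giné and Guillou (2001), combined with symmetrization, in the following form. Let $\mathcal H$ be a class of functions, jointly Borel in the point and a Euclidean parameter, with $|\phi|\le U$ and $\mathbb E\phi^2\le v^2\le U^2$ for all $\phi\in\mathcal H$. Suppose that for all probability measures $\mu$ and all $0<t<1$, its $L^2(\mu)$ covering number at radius $tU$ is at most $(A/t)^n$, where $A\ge5$ and $n\ge1$. Then
$$\mathbb E\sup_{\phi\in\mathcal H}\Big|\frac1N\sum_j\phi(X_j)-\mathbb E\phi\Big|\le C\Big(v\sqrt{\frac lN}+\frac{Ul}N\Big),\qquad l=n\log\frac{AU}v.$$

Fix $p$ and take $\mathcal H=\{H_{\eta,0}F_{\theta,p}:\theta\in\Theta\}$ on $Q$. By (A.7) and Theorem 3.1(a), we may take $U=C\eta^\kappa$ and $v^2=C/\eta$.

Definable families have finite VC dimension (van den Dries, 1998, Chapter 5). So the bounded class $\{f_{\theta,p}:\theta\in\Theta\}$ has $L^2$ covering numbers at most $(C/t)^n$ at radius $t<1$, uniformly over probability measures (van der Vaart and Wellner, 1996, Theorem 2.6.7).

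Given $\mu$, let $\mu'$ be its average with the uniform measure on $Q$. Since $\|S_\eta\phi\|_\infty\le C\eta^{d/2}\|\phi\|_{L^2}$,
$$\|H_{\eta,0}(F_{\theta,p}-F_{\theta',p})\|_{L^2(\mu)}\le C\eta^{d/2}\|f_{\theta,p}-f_{\theta',p}\|_{L^2(\mu')}.$$
Thus we may take $A=C\eta^{d/2}$, and $l\le C\log\eta$. Sum over $p$ and add the bound (A.9) on the mean. ∎

### A.4 Proof of Theorem 4.1

Rescale so that $\gamma=1$. Write $z\succ z'$ if $(u(z),z_1,\dots,z_d)$ is lexicographically larger than $(u(z'),z_1',\dots,z_d')$. Then $A(x)=x+\delta(x)$ is the largest point of the closed unit ball about $x$. In particular,
$$z\succ A(x)\quad\Longrightarrow\quad\|z-x\|>1.\tag{A.10}$$
The map $A$ is Borel, because its coordinates are successive maxima over compact sets that vary measurably with $x$.

**An antisymmetric comparison.** Put $\chi(a,v)=\|a\|\operatorname{sign}(a\cdot v)$ and
$$\Phi(x,x')=\begin{cases}1,&A(x')\succ A(x),\\-1,&A(x)\succ A(x'),\\ \chi\big(A(x)-\frac{x+x'}2,\;x'-x\big),&A(x)=A(x').\end{cases}$$
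Then $\Phi(x',x)=-\Phi(x,x')$ and $|\Phi|\le1$.

Fix $x$, $t>0$ and a unit vector $\omega$. Write $\delta=\delta(x)$, $\chi=\chi(\delta,\omega)$ and $I_t=\mathbf 1[A(x+t\omega)\succ A(x)]$. We claim that
$$\Phi(x,x+t\omega)\ge\chi+I_t(1-\chi)-t-2\|\delta\|\,\mathbf 1\big[|\delta\cdot\omega|\le t/2\big].\tag{A.11}$$
There are three cases.

1. If $I_t=1$, then $\Phi=1$ and the claim is immediate.
2. Suppose $A(x+t\omega)=A(x)$, so that $\Phi=\chi(\delta-t\omega/2,\omega)$. If $|\delta\cdot\omega|>t/2$, then $\Phi$ and $\chi$ have the same sign and differ by at most $t/2$. Otherwise, use $\Phi\ge-\|\delta\|-t/2$ and $\chi\le\|\delta\|$.
3. Suppose $A(x)\succ A(x+t\omega)$. Then (A.10) gives $\|\delta-t\omega\|>1\ge\|\delta\|$. Hence $\|\delta\|>1-t$ and $\delta\cdot\omega<t/2$. So $\Phi=-1\ge-\|\delta\|-t$, and either $\chi=-\|\delta\|$ or the last indicator equals $1$.

Now average (A.11) over $x\in Q'$ and $\omega$. Pairs with both points in $Q'$ cancel under $(x,\omega)\mapsto(x+t\omega,-\omega)$. The remaining pairs have proportion at most $t\,\mathbb E\|\omega\|_1\le t\sqrt d$, so the average of $\Phi$ is at most $t\sqrt d$. Also $\mathbb E_\omega\chi=0$, and by (A.4) the last term of (A.11) has mean at most $t\sqrt d$ in absolute value. Therefore
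$$\frac1{|Q'|}\int_{Q'}\mathbb E_\omega\big[I_t(1-\chi)\big]dx\le3t\sqrt d.$$
For $0<a\le1$ define $\Gamma(x)=\int_{a/2}^2\mathbb E_\omega[I_t(1-\chi)]\,t^{-2}dt$. The integrand is nonnegative. For every axis-parallel cube $Q'$ of side at least $1$,
$$\frac1{|Q'|}\int_{Q'}\Gamma\le3\sqrt d\,\log(4/a).\tag{A.12}$$

**Better points just outside the ball.** We next show that
$$z\succ A(x),\quad\|z-x\|^2\le1+a\quad\Longrightarrow\quad\|z-A(x)\|^2\le Ca\big(\sqrt d\,\Gamma(x)+d\big).\tag{A.13}$$
Put $b=z-x$, so that $1<\|b\|^2\le1+a$. Put $\bar b=b/\|b\|$, $\tau=\|\bar b-\delta\|$ and $\beta=b\cdot\omega$.

Suppose that $\beta>\sqrt a$ and $t\in[a/\beta,\beta]\subset[a/2,2]$. Then
$$\|b-t\omega\|^2\le1+a-2t\beta+t^2\le1.$$
So $z$ lies in the unit ball about $x+t\omega$, which forces $I_t=1$. Since $\int_{a/\beta}^\beta t^{-2}dt\ge(\beta-\sqrt a)/a$, we get
$$a\Gamma(x)\ge\mathbb E[\beta_+(1-\chi)]-\sqrt a\,\mathbb E[\mathbf 1_{\beta>0}(1-\chi)].\tag{A.14}$$

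By rotational symmetry, $\mathbb E[\omega\chi]=c_d\delta$. Also $|\beta|\chi$ is odd in $\omega$. Using $\|b\|\ge1$ and $\tau^2\le2(1-\bar b\cdot\delta)$, we obtain
$$\mathbb E[\beta_+(1-\chi)]=\frac{c_d}2\big(\|b\|-b\cdot\delta\big)\ge\frac{c_d}4\tau^2.$$

Let $\phi\in[0,\pi]$ be the angle between $b$ and $\delta$, chosen arbitrarily if $\delta=0$. Then $\tau^2=(1-\|\delta\|)^2+4\|\delta\|\sin^2(\phi/2)$ and $\sin(\phi/2)\ge\phi/\pi$. Hence
$$\mathbb E[\mathbf 1_{\beta>0}(1-\chi)]=\frac{1-\|\delta\|}2+\frac{\|\delta\|\phi}\pi\le\tau.$$

Now (A.14) gives
$$\frac{c_d}4\tau^2\le a\Gamma+\sqrt a\,\tau\le a\Gamma+\frac{c_d}8\tau^2+\frac{2a}{c_d}.$$
By (A.4), $\tau^2\le Ca(\sqrt d\,\Gamma+d)$. Since $\|z-A(x)\|=\|b-\delta\|\le\tau+a$, this proves (A.13).

**Bounding the increments.** For $\|h\|>1/3$ the theorem follows from $\|\delta\|\le1$. Otherwise set $a=3\|h\|$, so that $(1+\|h\|)^2\le1+a$.

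If $A(x+h)\succ A(x)$, apply (A.13) at $x$ with $z=A(x+h)$. If $A(x)\succ A(x+h)$, apply it at $x+h$ with $z=A(x)$. In all cases,
$$\|A(x+h)-A(x)\|^2\le Ca\big(\sqrt d\,\Gamma(x)+\sqrt d\,\Gamma(x+h)+d\big).$$
Average over $Q'$, using (A.12) on $Q'$ and on $Q'+h$. Finally, $\delta(x+h)-\delta(x)=A(x+h)-A(x)-h$. ∎

### A.5 Proof of Theorem 5.1

Constants in this section do not depend on $N$, $\eta$, $\varepsilon$ or $\lambda$.

**The network.** Take $\mathcal T_\theta(z)=a\sigma(v\cdot z+b)+b'$. Choose $v$ to be a small multiple of the first basis vector. Choose the other parameters so that $\mathcal T_\theta(z)=\varphi(z_1)$, with $\varphi$ smooth and $\varphi'>0$ on $[-2,3]$.

For FGSM and PGD, put $\mu=\varphi$ and $\gamma'=\min\{m\alpha,\gamma\}$. For exact attacks, put $\mu(t)=\frac12(\varphi(t+\gamma)+\varphi(t-\gamma))$ and $\gamma'=\gamma$.

For a target $g(x)=\mu(x_1)-q(x)$, each attack has $\delta_1=\gamma'\operatorname{sign}q(x)$ wherever $q(x)\ne0$. Indeed, a PGD step preserves the sign of the residual, which starts at $q(x)$. An exact attack selects whichever of $\varphi(x_1\pm\gamma)$ is farther from $g(x)$.

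It suffices to bound one component from below. We now write $F$ for the component belonging to $b'$. Off the set $\{q=0\}$,
$$F(x)=2w(x)\big(\varphi(x_1+\gamma'\operatorname{sign}q(x))-g(x)\big).$$

**A planar jump.** Take $q(x)=\mu(x_1)-\mu(\frac12)$. Then $g$ is constant and $\operatorname{sign}q=\operatorname{sign}(x_1-\frac12)$. Theorem 3.1(a) gives $\mathcal E(t)\le R/t$, and so
$$\int_{\|\xi\|<t}\|\xi\|^2|\widehat F|^2\le\int_0^t2t'\mathcal E(t')\,dt'\le2Rt.$$
Together with $(1-e^{-y})^2\le\min\{1,y\}$, this yields
$$\|\nabla S_\eta F\|_{L^2}\le C\sqrt\eta,\qquad\|H_{\eta,0}F-H_{\eta,\varepsilon}F\|_{L^2}\le C\sqrt\varepsilon.\tag{A.15}$$

Let $\psi\ne0$ be smooth, odd, supported in $[-\frac14,\frac14]$ and nonnegative on $[0,\infty)$. Let $\zeta\ne0$ be smooth, nonnegative and supported in $[\frac14,\frac34]^{d-1}$, with $\zeta=1$ if $d=1$. For $\lambda\ge1$ put
$$\psi_\lambda(x)=\psi\big(\lambda(x_1-\tfrac12)\big)\,\zeta(x_2,\dots,x_d).$$
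Pairing each point with its reflection in $x_1=\frac12$ gives $\int F\psi_\lambda\ge c/\lambda$. Also $\|\psi_\lambda\|_{L^2}=C\lambda^{-1/2}$, and $\psi_\lambda=\partial_1\Psi_\lambda$ for a compactly supported $\Psi_\lambda$ with $\|\Psi_\lambda\|_{L^2}=C\lambda^{-3/2}$. Integration by parts and (A.15) give
$$\int(H_{\eta,\varepsilon}F)\psi_\lambda\ge\lambda^{-1}\big(c-C\sqrt{\eta/\lambda}-C\sqrt{\varepsilon\lambda}\big).$$
Take $\lambda=C_1\eta$ with $C_1$ large, and then require $\varepsilon\eta\le c_1$ with $c_1$ small. We obtain
$$\int(H_{\eta,\varepsilon}F)\psi_\lambda\ge c/\lambda.\tag{A.16}$$

**Part (i).** Fix a smooth density $\rho_0$ supported in $[0,1]^d$ and positive on $[\frac14,\frac34]^d$. Set
$$\rho_\pm=\rho_0\pm c_2\lambda^{1/2-r}\psi_\lambda.$$
Since $r\ge1/2$ and $\int\psi_\lambda=0$, for small $c_2$ these are uniformly bounded densities with $\rho_\pm\ge\rho_0/2$. Scaling gives $\int\|\xi\|^{2r}|\widehat{\psi_\lambda}|^2\le C\lambda^{2r-1}$. So both lie in $\mathcal P_r(B)$ for a fixed $B$.

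Let $Y=H_{\eta,\varepsilon}F(X_1)$. By (A.16), one of the two densities gives $|\mathbb EY|\ge c\lambda^{-r-1/2}$. By (A.16) and the Cauchy–Schwarz inequality, both give $\mathbb EY^2\ge c/\lambda$. The right side of (A.8) is at least $\max\{|\mathbb EY|^2,\mathbb EY^2/N\}$, which proves (i).

**Part (ii) for $d\le3$.** Here $\kappa=0$. Keep the constant target and take $\eta=c_1/\varepsilon$. Since $\|\psi_\lambda\|_{L^1}=C/\lambda$, (A.16) gives a point of $[0,1]^d$ at which $|H_{\eta,\varepsilon}F|\ge c$. Place all the data at this point. Because $(\varepsilon\eta)^{-2s}$ is constant, this proves the claim.

**Part (ii) for $d\ge4$.** Let $x^*$ be the center of the cube, and take $q(x)=\frac1{16}-\|x-x^*\|^2$. The spherical mean $\bar F(t)=\mathbb E_\omega F(x^*+t\omega)$ has compact support and is smooth up to $t=\frac14$ from each side. Its jump is $j=\bar F(\frac14-)-\bar F(\frac14+)>0$. By (A.5),
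$$S_\lambda F(x^*)=jW(\lambda/4)-\int_0^\infty W(\lambda t)\bar F'(t)\,dt,$$
where $\bar F'$ is the piecewise derivative. By (A.6) and the Riemann–Lebesgue lemma, the integral is $o(\lambda^\kappa)$. Hence, for some $c_3>0$,
$$S_\lambda F(x^*)=c_3\lambda^\kappa\big(\sin(\pi\lambda/2-\vartheta)+o(1)\big).$$

Choose $\eta_1\in[1/\varepsilon,1/\varepsilon+4]$ at which the sine equals $-1$, and let $\eta_2=\eta_1+2$. On $[\eta_1,\eta_2]$, the factor $e^{-\pi\varepsilon^2\lambda^2}$ is monotone and equals $e^{-\pi}+O(\varepsilon)$. Integration by parts gives, as $\varepsilon\to0$,
$$H_{\eta_1,\varepsilon}F(x^*)-H_{\eta_2,\varepsilon}F(x^*)=\int_{\eta_1}^{\eta_2}e^{-\pi\varepsilon^2\lambda^2}\,\partial_\lambda S_\lambda F(x^*)\,d\lambda=\big(2c_3e^{-\pi}+o(1)\big)\varepsilon^{-\kappa}.$$
So $|H_{\eta,\varepsilon}F(x^*)|\ge c\,\varepsilon^{-\kappa}$ for some $\eta\in\{\eta_1,\eta_2\}$. Place all the data at $x^*$ and use $\eta\ge1/\varepsilon$.

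In both cases $H_{\eta,\varepsilon}F$ is continuous, so the data points may also be taken distinct. ∎
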